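# Two Waves of Audits Nearly Replace Knowledge of Recourse Costs When Agents Share a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits can lead individuals to improve their attributes (recourse) rather than misreport them. Estornell *et al.* [2023] argue that the best policy audits approved reports uniformly, and so needs no knowledge of recourse costs. We ask how much of this conclusion survives when the principal may send agents private notices before they act, so that an informed principal can concentrate its audits. We consider $n$ agents who know the distribution of types and best respond exactly, and a principal who does not know it and has $B=\Theta(n)$ audits. We assume a regularity condition that holds in every nontrivial instance with bounded utilities and a positive fine.

If audits are chosen in one wave, the best guarantee is a $1/(1+\ln(n/B))$ fraction of the informed optimum, in the limit of large $n$ and weak regularity. If a second wave may use the results of the first, the minimax additive regret is $\Theta(\log n)$, although every agent acts before any audit occurs. In contrast, a principal who meets agents one at a time, posts their audit probabilities, and learns from their actions has regret $\Omega(n^{2/3})$. The lower bounds use instances with no fine, and the last two use recourse costs that audits do not reveal.

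## 1 Introduction

An applicant who would be denied a loan can pay down debt, or can claim to have done so. The two applications look the same to the lender until one is audited. Estornell *et al.* [2023] study how a limited audit budget should be spent to favor the first choice. Their answer is to audit all approved reports with equal probability. This policy serves both a principal who values recourse and one who values profit, and it requires no knowledge of what recourse costs.

Their policies cannot tell different agents different things, and this restriction matters. Suppose all $n$ agents apply, and each chooses recourse only if audited with probability at least $2B/n$. Uniform auditing with budget $B$ induces no recourse. Warning half of the agents and auditing only those induces recourse from that half. Choosing how many to warn, however, requires the knowledge that uniform auditing did without.

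Learning this knowledge looks impossible. Reports need not reveal who took recourse, and audit results arrive after everyone has acted. We show that the principal can nevertheless come very close to the informed optimum, because agents anticipate what the audits will reveal.

**Model:** We keep the three actions, fixed classifier, fine, and simultaneous moves of Estornell *et al.* The principal may send private notices before agents act, and may conduct audits in several waves afterwards. It makes no payments and asks no questions. Agents know the type distribution and best respond exactly. Our benchmark is the best equilibrium of the best policy of a principal who also knows the distribution.

**Contributions:** Our results concern $\gamma$-regular instances (Definition 3). In these, a $\gamma$ fraction of agents responds to audit probabilities between $\gamma$ and $1-\gamma$, and behavior does not change above $1-\gamma$.

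1. One wave guarantees a $1/(1+\ln(n/B))$ fraction of the benchmark, up to an additive constant when $\gamma\le B/n$ is fixed. The same policy does this for recourse and for utility. The fraction is optimal as $\gamma\to0$ (Theorem 1).
2. Our main result is that two waves give regret $O(\gamma^{-6}(n/B)\log n)$ for either objective, in every equilibrium (Theorem 2).
3. Every two-wave policy has worst-case regret $\Omega(\log n)$, already for $\gamma=B/n=1/4$ (Theorem 3).
4. For the same parameters, sequential learning with posted audit probabilities has worst-case regret $\Omega(n^{2/3})$ (Theorem 4).

The upper bounds allow any fine. The lower bounds use fine zero, and those of Theorems 3 and 4 use agents with equal features but different recourse costs.

## 2 Related Work

**Recourse and Strategic Classification** Hardt *et al.* [2016] formalized manipulation of classifiers, and Ustun *et al.* [2019] formalized recourse. Audits were brought into these settings by Estornell *et al.* [2021; 2023]. Two recent papers learn audit policies over $T$ rounds. Das *et al.* [2026] obtain regret of order $\sqrt T$ for finitely many types with known payoffs. Ebrahimi and Franceschetti [2026] obtain $\Theta(T^{2/3})$ for one audited feature when the gains from gaming may have atoms, and $\Theta(\sqrt T)$ in a smooth case. Their models differ from ours, so we prove in Theorem 4 that the $2/3$ barrier also applies to round-by-round learning here. That proof adapts the posted-price lower bound of Kleinberg and Leighton [2003].

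**Auditing Theory** The value of concentrating enforcement under a known distribution, and its description by a concave envelope, are established [Lando and Shavell, 2004; Eeckhout *et al.*, 2010; Hernández and Neeman, 2022]. Lemma 1 is this description in our model. Lemma 2 uses the known idea of ordering agents to remove bad equilibria [Kapon *et al.*, 2022]. The ratio in Theorem 1 comes from the equal-revenue argument of robust pricing [Eren and Maglaras, 2010].

**Using What Agents Know** An uninformed designer can ask agents for the prior and reward them with money [Caillaud and Robert, 2005; Azar *et al.*, 2012]. Dai *et al.* [2025] dispense with money in repeated allocation. They construct an equilibrium with constant regret in which long-lived agents flag the planner's wrong estimates. Our agents act once, and the main policy uses only whether they apply and what their audits reveal.

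Three earlier ideas enter our construction. Players can serve as gates that compute with expectations [Daskalakis *et al.*, 2009]. Expected-utility maximizers can be made to evaluate averages over large sets [Azar and Micali, 2012]. Iterated Boolean gates amplify a small bias [Valiant, 1984]. Our gates must be built from agents whose response curve is unknown, with audit risk as the only incentive.

## 3 Model

Consider a bank that writes to prospective applicants before an application deadline. A letter may say something about how its recipient will be checked. After the deadline the bank verifies some applications, reads the results, and verifies some more.

**Prediction function** A fixed function $f:\mathcal X\to\mathbb R$ *approves* features $\mathbf x$ when $f(\mathbf x)\ge0$. An agent *applies* if it reports approved features. Applicants are selected unless caught misreporting, in which case they pay a fine $C\ge0$.

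**Principal's Actions: Notices and Audits** There are $n\ge2$ numbered agents and an integer budget $1\le B\le n$. Write $\beta=B/n$. An audit reveals an applicant's true features.

**Definition 1. (Audit Policy)** *A policy is announced publicly. It draws a random seed, independent of the agents' types, and sends each agent a private notice determined by the seed. Agents then act simultaneously. A $k$-wave policy audits $k$ batches of applicants, each determined by the seed, the reports, and the results of earlier batches. It never audits more than $B$ agents in total.*

The policies of Estornell *et al.* [2023] have one wave and no notices.

**Agents' Actions: Recourse and Manipulation** Types are drawn i.i.d. from a distribution $\mathcal D$ known to the agents. A type specifies features $\mathbf x$, a value $u\ge0$ for selection, and a best recourse action. This action leads to approved features and has net utility $U_R$, with $U_R=-\infty$ if there is none. Features may determine the rest of the type, as in Estornell *et al.*, but need not.

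Agents with approved features report them. Any other agent has three options:

- take *recourse*, for utility $U_R$;
- *manipulate*, for utility $u-q(u+C)$, where $q$ is the probability that its false report is audited;
- *withdraw* by reporting truthfully, for utility $0$.

Ties are broken in this order, following the order of cases in Lemma 2 of Estornell *et al.*

Fix the other agents' strategies. Given agent $i$'s notice and report, its probability of being audited depends neither on its type nor on whether the report is true, since the principal sees neither before auditing it. Its *risk* $q_i$ is the infimum of this probability over approved reports. In an *equilibrium*, each agent takes its best option at $q=q_i$, and manipulators use reports attaining $q_i$.

**Objectives** Let $\varphi:\mathcal X\to[-1,1]$ be nonnegative on approved features and nonpositive elsewhere. The principal receives the sum of $\varphi$ over the true features of selected agents. The indicator of approval gives the *recourse objective*, which counts recourse up to an additive constant. A bounded $f$, rescaled, gives the *utility objective*.

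For an agent at risk $q$, let $L(q)$ be the probability that it manipulates, $P(q)$ the probability that it applies, and $V(q)$ its expected contribution to the objective. As $q$ rises, a type can only switch from manipulation to its better honest option. Hence $L$ and $P$ are nonincreasing and $V$ is nondecreasing. Put
$$G(q)=V(q)-V(0)\in[0,2],\qquad \kappa(q)=qP(q).$$

**Definition 2. (Regret)** *The gain of an equilibrium is $\sum_i\mathbb E\,G(q_i)$, its improvement over no auditing. For an instance $(\mathcal D,C)$, let $\mathrm{OPT}$ be the supremum of the gain over all policies, with any number of waves, and all their equilibria. Regret is $\mathrm{OPT}$ minus gain. A policy is prior-free if it does not depend on $(\mathcal D,C)$.*

**Definition 3. (Regularity)** *For $\gamma\in(0,1/4]$, an instance is $\gamma$-regular if*
$$L(\gamma)-L(1-\gamma)\ge\gamma\qquad\text{and}\qquad L(1-\gamma)=L(1).$$

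If $C>0$, values are bounded, and $L(q)>0$ for some $q>0$, the instance is $\gamma$-regular for all small $\gamma$. Our policies take $\gamma$ as a parameter.

In a regular instance, almost every type acts the same way throughout $[1-\gamma,1]$. This has two consequences.

- If $C>0$, nobody manipulates on $[1-\gamma,1]$, so $G$ and $P$ are constant there.
- If $C=0$, then $P\equiv1$ and $G$ is 1-Lipschitz on $[1-\gamma,1]$.

## 4 Optimal Auditing With a Known Prior

We first bound the benchmark. With $\mu$ ranging over distributions on $[0,1]$, define
$$\Phi(b)=\sup\Big\{\int G\,d\mu:\ \int\kappa\,d\mu\le b\Big\}.$$

**Lemma 1.** *We have $\mathrm{OPT}\le n\Phi(\beta)$. The supremum is unchanged if $\mu$ is restricted to two points, and $\Phi(b)\ge(b/\beta)\Phi(\beta)$ for $0\le b\le\beta$.*

*Proof.* In any equilibrium, let $\mu$ be the law of the risk of a uniformly random agent. The gain is $n\int G\,d\mu$, and the expected number of audits is at least $n\int\kappa\,d\mu$. This gives the first claim.

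By Carathéodory's theorem, $(\int\kappa\,d\mu,\int G\,d\mu)$ lies in a triangle whose vertices have the form $(\kappa(q),G(q))$. Moving vertically up to an edge gives the second claim. Mixing $\mu$ with the point $q=0$ gives the third. □

Next we show how to turn shares of the budget into risks without knowing how many agents will apply. It suffices to specify audit probabilities whose sum is at most an integer budget. To realize them, lay intervals of these lengths end to end and audit the agents hit by a uniformly shifted copy of $\mathbb Z$.

A *queue* with shares $1\ge s_1\ge\dots\ge s_m\ge0$ assigns probabilities by an imaginary token process. The initial stock of tokens is at least $j$ with probability $(1-\gamma/2)^j$. At step $i$, one token is added with probability $s_i$. Then, if agent $i$ applies and a token is available, one is removed.

Let $\alpha_i$ be the probability that a token is available to $i$, given which earlier agents applied. The queue audits applicant $i$ with probability $\alpha_i$.

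**Lemma 2.** *(a) For any set of applicants, their probabilities $\alpha_i$ sum to at most $\sum_i s_i+2/\gamma$.*

*(b) Let the instance be $\gamma$-regular and let $0\le\varepsilon\le\gamma/2$. Suppose the $m$ agents receive a common notice. Suppose also that, given this notice, the queue is used on an event of probability at least $1-\varepsilon$ that is independent of their types and actions. Then in every equilibrium,*
$$\min\{1,\kappa(q)+\varepsilon\}\le s_i\quad\Longrightarrow\quad G(q_i)\ge G(q)-\varepsilon .$$

*Proof.* (a) The sum is the expected number of tokens removed. The initial stock has mean at most $2/\gamma$.

(b) If $C=0$, then $\kappa(q)=q$. Since $\alpha_i\ge s_i$, we get $q_i\ge s_i-\varepsilon\ge\min\{q,1-\varepsilon\}$, and the Lipschitz property gives the claim.

If $C>0$, put $q'=\min\{q,1-\gamma\}$, $p=P(q')=P(q)$, and $r=q'+\varepsilon\le1-\gamma/2$. Then $rp\le s_j$ for all $j\le i$. We show by induction that $q_j\ge q'$ for all $j\le i$.

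By the induction hypothesis, the agents before $j$ apply independently with probabilities at most $p$. Compare the token process with one in which tokens arrive with probability $rp$, agents apply with probability $p$, and the initial stock is geometric with ratio
$$\rho=\frac{r(1-p)}{1-rp}\le r .$$
A monotone coupling makes the original stock at least as large at every step.

The comparison stock moves up with probability $rp(1-p)$ and, when positive, down with probability $p(1-rp)$. Its initial law is therefore stationary. So it has no token for $j$ with probability $(1-\rho)(1-rp)=1-r$. Hence $q_j\ge(1-\varepsilon)r\ge q'$. Finally, $G(q')=G(q)$. □

## 5 Auditing in One Wave

With one wave, the principal must hedge over how concentrated its audits should be. Let $H=1+\ln(n/B)$.

**Theorem 1.** *(a) If $\gamma\le\beta$, there is a prior-free one-wave policy, independent of $\varphi$, with gain at least $\mathrm{OPT}/H-O(\gamma^{-2})$ in every equilibrium of every $\gamma$-regular instance. An equilibrium exists.*

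*(b) If $\gamma<\beta<1-\gamma$, then for every prior-free one-wave policy there is a $\gamma$-regular instance, with two feature vectors, $C=0$ and the recourse objective, on which $\mathrm{OPT}\ge B$ and the gain is at most*
$$\frac{\mathrm{OPT}+1}{H+\ln(1-\gamma)}.$$

*Proof.* (a) Let $s_i=\min\{1,B/(Hi)\}$ for $i\le n/H$, and $s_i=0$ otherwise. Then
$$\sum_i s_i\le\int_0^{n/H}\min\{1,B/(Ht)\}\,dt=B.$$
Let $k=\lceil2/\gamma^2\rceil$. If $n/H<k$, audit nobody; the claim holds because $\mathrm{OPT}\le2n$. Otherwise, never audit the first $k$ agents, and use the queue on the rest. Each nonzero share is at least $\beta\ge\gamma$, so Lemma 2(a) shows that the budget is met. Each risk depends only on the strategies of earlier agents, so an equilibrium exists.

Let $W(s)=\sup\{G(q):\kappa(q)\le s\}$ for $s\in[0,1]$. By Lemma 2(b), the gain is at least $\sum_iW(s_i)-2k$.

Fix $\mu$ with $\int\kappa\,d\mu\le\beta$ and a level $0\le v<W(1)$. Let $t_v=\inf\{t:W(t)>v\}$. Markov's inequality gives $\mu(G>v)\le\min\{1,\beta/t_v\}$, where $\beta/0=\infty$. For each $t\in[0,1]$, at least $(n/H)\min\{1,\beta/t\}-1$ shares are at least $t$. Hence
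$$\#\{i:W(s_i)>v\}\ge(n/H)\,\mu(G>v)-1 .$$
Integrating over $v$ gives $\sum_iW(s_i)\ge(n/H)\int G\,d\mu-2$. Now apply Lemma 1.

(b) Let $\mathcal X=\{\mathbf x_0,\mathbf z\}$, with only $\mathbf z$ approved. For $t\in[\beta,1-\gamma]$, let every agent have features $\mathbf x_0$, value $u=1$, and $U_R=1-t$. Such an agent takes recourse if $q\ge t$ and manipulates otherwise, so the instance is $\gamma$-regular. Auditing $\lfloor B/t\rfloor$ fixed agents with probability $t$ each shows that $\mathrm{OPT}\ge\lfloor B/t\rfloor\ge B$.

Everyone reports $\mathbf z$, so the risks under a one-wave policy do not depend on $t$. The gain is $g(t)=\sum_i\Pr(q_i\ge t)$, which is nonincreasing in $t$.

Put $H'=H+\ln(1-\gamma)$. If $g(t)>B/(tH')$ throughout $[\beta,1-\gamma]$, then
$$B\ge\int_0^1g(t)\,dt>\frac B{H'}\Big(1+\ln\frac{1-\gamma}\beta\Big)=B,$$
a contradiction. So some $t$ has $g(t)\le B/(tH')\le(\mathrm{OPT}+1)/H'$. □

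## 6 Auditing in Two Waves

We now show that one further wave removes nearly all of this loss.

**Theorem 2.** *For all $n,B,\gamma,\varphi$ there is a prior-free two-wave policy with the following properties. An equilibrium exists, and all equilibria assign the same risks. On every $\gamma$-regular instance the regret is*
$$O\big(\gamma^{-6}\,(n/B)\log n\big),$$
*with an absolute implied constant.*

The policy rests on one observation. Suppose an agent's second-wave audit depends on a noisy first-wave statistic $S$. The agent acts before $S$ is realized, so it responds to the *mean* of $S$. Auditing this agent in the first wave as well therefore gives a fresh signal about that mean. Many agents can respond to the same $S$, and their signals are independent. This lets the principal double a bias with a constant number of agents, however small the bias is.

### Amplifying a statistic

The seed contains a tuple $\sigma$, specified later, and independent coins. We assign roles to agents one after another. A *statistic* is a $[-1,1]$-valued function of $\sigma$ and of the coins and first-wave results of agents already assigned. A *view* $K$ is a list of some coordinates of $\sigma$.

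**Definition 4. (Relay)** *A relay with input statistic $S$ and view $K$ is a new agent. Its notice consists of $K$ and a fresh uniform $\theta\in[\gamma/2,1-\gamma/2]$. The principal secretly draws a uniform $U\in[0,1]$. If the relay applies, it is audited in the first wave when $U\le\gamma/2$, and in the second wave when*
$$\gamma/2<U\le\theta+\gamma(1+S)/4 .$$
*Its signal is $1$ if it is caught manipulating in the first wave, and $0$ otherwise.*

Signals use only first-wave results. A chain of relays of any length therefore fits within two waves.

**Lemma 3.** *Let the instance be $\gamma$-regular, let $S$ be a statistic, and let $b=\mathbb E[S\mid K]$. The following can be built from relays with view $K$, without knowledge of the instance.*

*(a) A layer of $O(\gamma^{-6})$ relays, with output $S'\in\{\pm1\}$, such that $\mathbb E[S'\mid K]$ has the sign of $b$ and magnitude at least $\min\{2|b|,1/2\}$.*

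*(b) For $\eta\le1/2$, a sign test of $O(\gamma^{-6}\log(1/\eta))$ relays. Whenever $|b|\ge\eta$, its output equals $\operatorname{sign}(b)$ with probability at least $1-\eta$ given $K$.*

*Given $K$, each output is independent of $\sigma$ and of all previously defined statistics.*

*Proof.* A relay's risk is $\theta+\gamma(1+b)/4$. Its signal is thus a function of $K$ and of its own $\theta$, $U$ and type. This proves the independence claim. Given $K$, the signal has mean
$$g(b)=\frac{\gamma}{2(1-\gamma)}\int_{\gamma/2}^{1-\gamma/2}L\big(\theta+\gamma(1+b)/4\big)\,d\theta .$$

Let $b\ge0$. The integrals for $g(-b)$ and $g(b)$ cancel except on two intervals of length $\gamma b/2$. The one with positive sign lies in $[0,\gamma]$, and the other lies in $[1-\gamma,1]$. By regularity,
$$g(-b)-g(b)\ge\lambda b,\qquad \lambda=\gamma^3/4 .$$

Form a *vote* from two relays, one with input $-S$ and one with input $S$. Subtract the second signal from the first, and replace $0$ by a fair random sign. The vote has mean $g(-b)-g(b)$. This is odd in $b$, so it has the sign of $b$ and magnitude at least $\lambda|b|$.

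For odd $m$, let $\mathrm{Maj}_m(d)$ be the mean of the majority of $m$ independent signs of mean $d$. This function is odd, and its derivative is proportional to $(1-d^2)^{(m-1)/2}$. So it is increasing and concave on $[0,1]$. Hoeffding's inequality gives $\mathrm{Maj}_m(d)\ge1-2e^{-md^2/2}$ there.

For (a), take the majority of $m$ votes, with $m$ the least odd integer above $45/\lambda^2$. Then $\mathrm{Maj}_m(\lambda/4)\ge1/2$. Concavity and monotonicity give $\mathrm{Maj}_m(\lambda|b|)\ge\min\{2|b|,1/2\}$.

For (b), chain $\lceil\log_2(1/\eta)\rceil$ layers to reach magnitude $1/2$. Then take the majority of an odd number of votes, at least $8\lambda^{-2}\ln(1/\eta)$, on the last output. By Hoeffding's inequality its error probability is at most $\eta$. □

### Finding the best plan

Let $k$ be the number of agents used in Lemma 5 below. It depends only on $n$ and $\gamma$, and satisfies $4/\gamma+3\le k=O(\gamma^{-6}\log n)$. If $B\le3k$, auditing nobody has regret at most $2n\le6kn/B$, which proves Theorem 2. So assume $B>3k$, and put $\beta'=(B-2k)/n$.

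A *plan* is a tuple $(v,w,r_1,r_2,s_1,s_2)$, with $v\in\{-1,-1+\frac1n,\dots,1-\frac1n\}$ and the other entries in $\{\frac1n,\dots,1\}$. It proposes risk $r_1$ at share $s_1$ for a fraction $w$ of the agents, and risk $r_2$ at share $s_2$ for the rest. It claims value $v$ per agent. Number the $M=2n^6$ plans in nondecreasing order of $v$.

Draw $\xi$ uniformly from $(0,1/n)$. A plan is *affordable* if $ws_1+(1-w)s_2\le\beta'$. It is *valid* if it is affordable and
$$\kappa(r_1)<s_1+\xi,\qquad\kappa(r_2)<s_2+\xi,\qquad v<wV(r_1)+(1-w)V(r_2)+\xi. \tag{1}$$
Let $J^*$ be the valid plan with the largest number. It depends only on $\xi$ and the instance.

**Lemma 4.** *$J^*$ exists, and its claimed value is at least $V(0)+\Phi(\beta'-3/n)-4/n$.*

*Proof.* Take a two-point distribution that is feasible for $\Phi(\beta'-3/n)$ and within $1/n$ of the supremum. Round both points up to the grid. This does not lower $V$. Since $P$ is nonincreasing, it raises $\kappa$ by at most $1/n$.

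Let $s_a$ be $\kappa(r_a)$ rounded up to the grid, which costs another $1/n$. Rounding the weight costs at most $1/n$ and loses at most $2/n$ in value. Rounding the value down to obtain $v$ loses at most $1/n$. The resulting plan is valid. □

**Lemma 5.** *Using $O(\gamma^{-6}\log n)$ agents, a prior-free policy can compute a plan $\hat J$ from its first-wave results with the following guarantee on $\gamma$-regular instances. Outside a set of $\xi$ of probability at most $48/n^2$,*
$$\Pr(\hat J\ne J^*\mid\xi)\le1/n .$$

*Proof.* Put $\eta=n^{-10}$, so that $1/(2M)\ge4\eta$. All sign tests use this $\eta$. Let $\ell=2^h$ be the least power of two that is at least $32\ln(Mn)$.

Fix codewords $c(1),\dots,c(M)\in\{\pm1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. They exist because two random words are closer than this with probability at most $e^{-\ell/8}\le M^{-4}$. Index their coordinates by $\{0,1\}^h$, and set $c(0)=0$.

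Let $\sigma=(\xi,J,J',T_1,\dots,T_h)$. Here $J,J'$ are uniform plan numbers and $T\in\{0,1\}^h$ is uniform, all independent.

*Step 1: test one random plan.* Take the entries of plan $J$. For $a=1,2$, tell one new agent the number $r_a$. If it applies, audit it in the first wave with probability $r_a$, and never in the second.

Let $A_a$ indicate this audit. Let $Y_a$ be $\varphi$ of the revealed features if the audit is passed, $(1-r_a)$ times that if it is failed, and $0$ if there is no audit. Given $(\xi,J)$, the means of $A_a$ and $Y_a$ are $\kappa(r_a)$ and $r_aV(r_a)$. Thus (1) says that the following three statistics have positive means:
$$\frac{s_1+\xi-A_1}2,\qquad\frac{s_2+\xi-A_2}2,\qquad\frac{wY_1/r_1+(1-w)Y_2/r_2+\xi-v}{4n}.$$

Call $\xi$ *good* if these means have magnitude at least $\eta$ for all $M$ plans. Each mean is affine in $\xi$ with slope at least $1/(4n)$, and $\xi$ has density $n$. So $\xi$ fails to be good with probability at most $3M\cdot8n^2\eta=48/n^2$. For the rest of the analysis, condition on a good $\xi$.

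Apply three sign tests with view $(\xi,J)$. Let $X=1$ if $J$ is affordable and all three output $+1$, and let $X=0$ otherwise. Given $J$, the bit $X$ indicates validity with error at most $3\eta$.

*Step 2: search all plans.* Apply a sign test with view $(\xi,J')$ to
$$X\,\mathbb I[J\ge J']-\frac1{2M}.$$
These relays do not see $J$, so their expectation averages over it. If $J'\le J^*$, the mean is at least $(1-3\eta)/M-1/(2M)\ge\eta$. Otherwise it is at most $3\eta-1/(2M)\le-\eta$.

Let $X'$ indicate the output $+1$. Given $J'$, it equals $\mathbb I[J'\le J^*]$ with error at most $\eta$.

*Step 3: obtain one random bit of the answer.* Apply a sign test with view $(\xi,T)$ to
$$X'\,\frac{c_T(J')-c_T(J'-1)}2 .$$
Given $T$, its mean is within $\eta$ of the telescoping sum
$$\frac1{2M}\sum_{j=1}^{J^*}\big(c_T(j)-c_T(j-1)\big)=\frac{c_T(J^*)}{2M}.$$
So the output $S_\emptyset$ satisfies $c_T(J^*)\,\mathbb E[S_\emptyset\mid T]\ge1-2\eta\ge1/2$.

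*Step 4: obtain all bits.* Write $T_{>d}=(T_{d+1},\dots,T_h)$. For $d=1,\dots,h$, consider each binary string $\pi=\pi'e$ of length $d$, with last bit $e$. Add one layer with view $(\xi,T_{>d})$ and input $S_{\pi'}\mathbb I[T_d=e]$. Call its output $S_\pi$. We claim that
$$c_{\pi T_{>d}}(J^*)\;\mathbb E[S_\pi\mid T_{>d}]\ge1/2, \tag{2}$$
where the subscript is a concatenation.

Step 3 is the case $d=0$. For $d\ge1$, the input has conditional mean $\frac12\mathbb E[S_{\pi'}\mid T_d=e,T_{>d}]$. By induction this has the required sign and magnitude at least $1/4$. Lemma 3(a) now gives (2).

*Step 5: decode.* The $\ell$ layers at depth $h$ have view $\xi$ alone, so their outputs are independent. By (2), $c_\pi(J^*)\,\mathbb ES_\pi\ge1/2$ for each of them. Let $\hat J$ be a plan whose codeword is nearest to these outputs.

A codeword that differs from $c(J^*)$ in $\Delta\ge\ell/4$ places is at least as near only if $\sum c_\pi(J^*)S_\pi\le0$, with the sum over those places. By Hoeffding's inequality this has probability at most $e^{-\Delta/8}\le1/(Mn)$. A union bound gives the claimed error.

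We used two agents in Step 1, five sign tests, and $2\ell-2$ further layers. The total is $O(\gamma^{-6}\log n)$ agents. □

*Proof of Theorem 2.* Use $k$ agents as in Lemma 5. Tell the other $n'=n-k$ agents only $\xi$, and audit them only in the second wave.

If $\hat J$ is not affordable, audit none of them. Otherwise, take the entries of $\hat J$ and form two queues in index order. The first $\lfloor wn'\rfloor$ agents have shares $\min\{1,s_1+2/n\}$, and the rest have shares $\min\{1,s_2+2/n\}$.

*Budget.* By Lemma 2(a), the audit probabilities in the two queues sum to at most $n\beta'+3+4/\gamma\le B-k$. So at most $B$ agents are ever audited.

*Equilibrium.* List the $k$ agents in the order of their assignment, followed by the others in index order. An applicant's audit probability does not depend on which approved vector it reports. It depends on other agents only through the applications and true features of those earlier in the list. So the risks are determined inductively, and the corresponding actions form an equilibrium.

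*Gain.* Fix a good $\xi$ and take the entries of $J^*$. The event $\hat J=J^*$ has probability at least $1-1/n$ and is independent of the $n'$ agents. By (1), $\kappa(r_a)+1/n<s_a+2/n$. Also $1/n\le\gamma/2$, since $n>3k$.

Lemma 2(b), with $\varepsilon=1/n$, shows that each agent in queue $a$ of $J^*$ contributes at least $G(r_a)-1/n$. All other contributions are nonnegative. By (1) and Lemma 4, the gain is at least
$$n\big(wG(r_1)+(1-w)G(r_2)\big)-2k-3\ \ge\ n\Phi(\beta'-3/n)-2k-8 .$$
Values of $\xi$ that are not good cost at most $2n\cdot48/n^2$. Finally, Lemma 1 and $\Phi\le2$ give
$$\mathrm{OPT}-n\Phi(\beta'-3/n)\le2(2k+3)\,n/B .$$
The regret is therefore $O(kn/B)$. □

**Remark:** *The principal need not know $\gamma$. Regularity is preserved when $\gamma$ decreases. For fixed $\beta$, taking $\gamma=\min\{1/4,(\ln n)^{-1/6}\}$ therefore gives regret $O(\log^2n)$ on every fixed regular instance, once $n$ is large enough.*

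We next show that the dependence on $n$ in Theorem 2 cannot be improved, even if the principal chooses the equilibrium.

**Theorem 3.** *Let $B=n/4$ and $C=0$, with the recourse objective. There are two $1/4$-regular instances, in which features do not determine recourse costs, such that every prior-free two-wave policy has regret $\Omega(\log n)$ on one of them, for any choice of equilibria.*

*Proof.* Let $\mathcal X=\{\mathbf x_0,\mathbf z\}$ as before, with $u=1$. For $t\in\{1/3,1/2\}$, instance $t$ has three equally likely types:

- features $\mathbf z$;
- features $\mathbf x_0$ and $U_R=1-t$;
- features $\mathbf x_0$ and no recourse.

By the tie rule, the last type manipulates at every risk. Call an agent *high* if its risk is at least $t$, and *low* otherwise. High agents manipulate with probability $1/3$ and low agents with probability $2/3$. So both instances are $1/4$-regular, and everyone reports $\mathbf z$.

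Fix equilibria with regret at most $R$ in both instances, where we may assume $1\le R\le B/6$. Let $n_t$ be the expected number of high agents in instance $t$. Let $\omega_t$ be the expected number of audits of low agents.

The gain is $n_t/3$, while $\mathrm{OPT}\ge B/(3t)$. The budget gives $tn_t+\omega_t\le B$. Hence
$$B/t-3R\le n_t\le B/t,\qquad\omega_t\le3R/2 .$$

Let $I$ be the set of agents who are high in instance $1/3$ and low in instance $1/2$. It is a function of the seed, and
$$\mathbb E|I|\ge n_{1/3}-n_{1/2}\ge B-3R\ge n/8 .$$
Let $Z$ be the number of audited members of $I$, divided by $n$. Then
$$\mathbb E_{1/3}Z\ge1/24,\qquad\mathbb E_{1/2}Z\le3R/(2n).$$

Let $\mathbb P_t$ be the joint law of the seed and the first-wave results. Given the seed, the first wave audits the same agents in both instances, and the results are independent. An audited agent adds to the relative entropy only if it is low in exactly one instance, and then it adds $(\ln2)/3$. Thus
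$$\mathrm{KL}(\mathbb P_{1/3}\,\|\,\mathbb P_{1/2})\le(\omega_{1/3}+\omega_{1/2})/3\le R .$$

With only two waves, $Z$ is a function of the seed and the first-wave results. Apply the data-processing inequality to a coin of bias $Z$. The binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$, so
$$R\ge\frac1{24}\ln\frac{2n}{3R}-\ln2 .$$
This gives $R=\Omega(\log n)$. □

## 7 Auditing With Posted Risks

We compare Theorem 2 with ordinary online learning. A *posted-risk* principal meets the agents one at a time. It tells agent $i$ a number $q_i$ and audits it with exactly that probability if it applies. We let it choose $q_i$ after seeing the actions of all earlier agents, audited or not, and require the budget only in expectation.

**Theorem 4.** *Let $B=n/4$ and $C=0$, with the recourse objective. Every prior-free posted-risk principal has regret $\Omega(n^{2/3})$ on some $1/4$-regular instance in which features do not determine recourse costs.*

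*Proof.* Every agent has features $\mathbf x_0$, value $1$, and $U_R=1-t$, where the cost $t$ has distribution function $F$ with $F(0)=0$. Then $G=F$, $L=1-F$, and everyone applies.

Let $F_0$ be uniform on $[0,3/4]$. Split $[1/4,1/2)$ into $m=\lceil2n^{1/3}\rceil$ intervals $I_j=[t_j,t_j+\varepsilon)$, $j=1,\dots,m$, where $\varepsilon=1/(4m)$. Obtain $F_j$ by moving the mass of $I_j$ to $t_j$. All these instances are $1/4$-regular.

Let $N_j$ count the agents with $q_i\in I_j$. Since $F_j(q)\le\frac43(q+\varepsilon\mathbb I[q\in I_j])$, the gain under $F_j$ is at most $\frac43(B+\varepsilon\,\mathbb E_jN_j)$. On the other hand,
$$\mathrm{OPT}\ge\lfloor B/t_j\rfloor F_j(t_j)\ge\tfrac43(B+\varepsilon n/2)-1 .$$

Choose $j$ with $\mathbb E_0N_j\le n/m$. The functions $F_0$ and $F_j$ differ only on $I_j$. There they lie in $[1/3,2/3]$ and differ by at most $4\varepsilon/3$, so each such observation has relative entropy at most $8\varepsilon^2$. By the chain rule, the histories have relative entropy at most $8\varepsilon^2n/m\le1/16$.

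Pinsker's inequality bounds their total variation distance by $1/5$. For $m\ge20$ we get $\mathbb E_jN_j\le n/m+n/5\le n/4$. The regret is thus at least $\varepsilon n/3-1=\Omega(n^{2/3})$. □

## 8 Conclusion

We examined how far auditing for recourse can go without knowledge of recourse costs, once the principal may send notices. On regular instances with a linear budget, one wave loses a factor approaching $1+\ln(n/B)$, and sequential learning with posted risks loses $\Omega(n^{2/3})$. Two waves lose only $\Theta(\log n)$ in the worst case.

The two-wave policy marks a limit of the model and is not a practical proposal. It relies on agents who share the prior and react to inverse-polynomial changes in risk. Three questions remain open: the best regret when agents perceive risk only approximately, whether the logarithmic lower bound holds for positive fines, and whether a third wave lowers the regret further.

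## References

[Azar *et al.*, 2012] Pablo Azar, Jing Chen, and Silvio Micali. Crowdsourced Bayesian auctions. In *ITCS*, 2012.

[Azar and Micali, 2012] Pablo Azar and Silvio Micali. Rational proofs. In *STOC*, 2012.

[Caillaud and Robert, 2005] Bernard Caillaud and Jacques Robert. Implementation of the revenue-maximizing auction by an ignorant seller. *Review of Economic Design*, 9, 2005.

[Dai *et al.*, 2025] Yan Dai, Moïse Blanchard, and Patrick Jaillet. Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412. Preliminary version in *COLT*, 2025.

[Das *et al.*, 2026] Sanmay Das, Fang-Yi Yu, and Yuang Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[Daskalakis *et al.*, 2009] Constantinos Daskalakis, Paul Goldberg, and Christos Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.

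[Ebrahimi and Franceschetti, 2026] Raman Ebrahimi and Massimo Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[Eeckhout *et al.*, 2010] Jan Eeckhout, Nicola Persico, and Petra Todd. A theory of optimal random crackdowns. *American Economic Review*, 100(3), 2010.

[Eren and Maglaras, 2010] Serkan Eren and Costis Maglaras. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management*, 9, 2010.

[Estornell *et al.*, 2021] Andrew Estornell, Sanmay Das, and Yevgeniy Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, 2021.

[Estornell *et al.*, 2023] Andrew Estornell, Yatong Chen, Sanmay Das, Yang Liu, and Yevgeniy Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, 2023.

[Hardt *et al.*, 2016] Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters. Strategic classification. In *ITCS*, 2016.

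[Hernández and Neeman, 2022] Penélope Hernández and Zvika Neeman. How Bayesian persuasion can help reduce illegal parking and other socially undesirable behavior. *American Economic Journal: Microeconomics*, 14(1), 2022.

[Kapon *et al.*, 2022] Samuel Kapon, Lucia Del Carpio, and Sylvain Chassang. Using divide-and-conquer to improve tax collection. NBER Working Paper 30218, 2022.

[Kleinberg and Leighton, 2003] Robert Kleinberg and Tom Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[Lando and Shavell, 2004] Henrik Lando and Steven Shavell. The advantage of focusing law enforcement effort. *International Review of Law and Economics*, 24(2), 2004.

[Ustun *et al.*, 2019] Berk Ustun, Alexander Spangher, and Yang Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, 2019.

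[Valiant, 1984] Leslie Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3), 1984.
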